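# A sharp simulation threshold for noisy compressed encryption, and chosen-plaintext security of linear keystreams from LPN

Claude

*Autonomous unpublished manuscript*

## Abstract

In compressed encryption, a secret keystream $\mathbf s\in\{\pm1\}^N$ is embedded linearly in a sensing matrix. A chosen plaintext then reveals $\mathbf{As}+\mathbf n$, where $\mathbf A$ is a known $M\times N$ matrix, $M\le N$, and $\mathbf n$ is Gaussian noise. It has been argued that this measurement protects the keystream generator. We prove a reduction to that effect.

Let $\Lambda\ge1$ be the squared operator norm of $\mathbf A$ divided by the noise variance, and suppose that each column has signal-to-noise ratio at most $N^{-\epsilon}$. Suppose also that the keystream is observed through a memoryless symmetric channel with $\chi^2$-information $q$. If $(1/q-1)\Lambda\le1-\delta$, the measurement can be simulated from that observation in polynomial time, with any prescribed inverse-polynomial error. If $(1/q-1)\Lambda\ge1+\delta$, no simulator has vanishing error. The threshold does not depend on the number of measurements. For independent bit flips, it is a flip rate of about $1/(4\Lambda)$.

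As an application, consider partial unitary sensing of sparse plaintexts of bounded energy, with $\Lambda M\le N^{1-\epsilon}$. If learning parity with noise (LPN) is hard at a rate just below the threshold, then a keystream consisting of public random parities of the key is as secure as a truly random one against all polynomial-time adaptive chosen plaintext attacks. For certain subsampling patterns, the key can be recovered once $\Lambda M$ exceeds $N$ by a logarithmic factor.

**Keywords:** Compressed encryption, Chosen plaintext attack, Correlation attack, Cumulants, Learning parity with noise, Total variation distance

## 1 Introduction

A cryptosystem based on compressed sensing (CS) measures a sparse signal with a secret matrix and uses the measurements as the ciphertext. Since the work of Rachlin and Baron [1], a basic question has been whether the measurement process contributes any computational security. If the matrix comes from a cryptographically strong generator, it can be treated as truly random, but the hardness then belongs to the generator. The question is whether sensing can protect a generator that would be insecure by itself.

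Yu [2] studied this question for partial unitary matrices embedding a keystream. In a stream cipher, a known plaintext exposes the keystream. In the system of [2], it exposes only a few noisy linear combinations of the keystream. Yu observed that maximum-likelihood keystream recovery is an integer least-squares problem, which is NP-hard in general, and bounded the success probability of one suboptimal detector. This does not yet establish security. Worst-case hardness need not apply to the instances that occur, and an adversary can combine many ciphertexts to attack the key without recovering any keystream first.

We give a reduction that covers every polynomial-time adaptive chosen plaintext attack (CPA), provided that no single keystream bit stands out of the noise. The ciphertexts can then be manufactured from a copy of the keystream whose bits have been flipped independently. A CPA therefore becomes a correlation attack on the generator, and we determine the largest flip rate at which this simulation is possible.

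For a keystream of random parities of the key, a correlation attack is an algorithm for LPN. Such a keystream is worthless in a stream cipher, because Gaussian elimination finds the key. In the regime above, and under LPN, it is as good as a truly random keystream for compressed encryption. The security is supplied by the noisy measurement.

Section 2 gives the background and Section 3 the model. Section 4 states the threshold and derives security. Section 5 treats higher signal-to-noise ratios and gives a key recovery attack. Section 6 evaluates the threshold numerically, and Section 7 concludes. The longer proofs are in the appendices.

## 2 Background

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\|\cdot\|_{\rm HS}$ for the Euclidean norm of the entries of a tensor. The largest magnitude of an entry of $\mathbf U$ is $\mu(\mathbf U)$. The Sylvester–Walsh matrix, with entries $\pm1$, is $\mathbf W$. Total variation (TV) distance is $d_{\rm TV}$, and $\zeta$ always denotes an independent standard normal variable.

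The key length $L$ is the security parameter, and a quantity is *negligible* if it is $L^{-\omega(1)}$. Algorithms are described in real arithmetic.¹

### 2.2 Symmetric channels and LPN

A *symmetric channel* acts on $s\in\{\pm1\}$ as follows. It draws a reliability $\rho\in[0,1]$ from a fixed distribution, draws a sign $e$ with $\mathbb E[e\mid\rho]=\rho$, and outputs $y=\rho es$. Different bits are treated independently. Its *$\chi^2$-information* is $q=\mathbb E\rho^2$, which we assume positive. Thus

$$\mathbb E[y\mid s]=qs,\qquad \mathbb E[y^2\mid s]=q,\tag{1}$$

and $\mathbb E[s\mid y]=y$ when $s$ is uniform. The binary symmetric channel $\mathrm{BSC}(\eta)$, which flips each bit with probability $\eta$, has $q=(1-2\eta)^2$. For an erasure channel, $q$ is the probability that a bit is revealed.

**Assumption 1** ($\mathrm{LPN}(\eta)$ [3]). *Let $\mathbf k\in\mathbb F_2^L$ be uniform. Consider polynomially many pairs $(\mathbf u,\langle\mathbf u,\mathbf k\rangle+b \bmod 2)$, with independent uniform $\mathbf u\in\mathbb F_2^L$ and independent $b\sim\mathrm{Bernoulli}(\eta)$. No polynomial-time algorithm distinguishes them from uniform pairs with non-negligible advantage.*

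This assumption is standard for constant $\eta$, where the algorithm of [4] takes time $2^{O(L/\log L)}$. It is also commonly made for $\eta=L^{-a}$ with $0<a<1$.

### 2.3 Prior works

Bianchi, Bioglio and Magli [5] showed that truly random one-time Gaussian matrices leak only the plaintext energy. Cambareri et al. [6] assessed known plaintext attacks by counting the sign matrices consistent with a plaintext–ciphertext pair. Cho and Yu [7] analyzed a two-stage attack, similar to that of [2], for sparse matrices. These analyses do not reduce arbitrary attacks to an average-case assumption.

Correlation attacks go back to Siegenthaler [8], and noise deliberately added to parities is the basis of LPN encryption [9]. Dziembowski et al. [10] reduced LPN to the problem in which each parity is observed separately in Gaussian noise. Noisy Hamming weights of many parities were studied from the attacker's side in [11]. Dependent noise can make parity learning easy [12]. Sufficient conditions for it to remain hard appear in [13, 14]; the reduction of [13] is exponential in the batch size, which here would be $N$.

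The closest general method known to us converts the bits to Gaussians one at a time and then applies the matrix. This is the method of rejection kernels and dense Bernoulli rotations [15, 16]. It uses the decomposition

$$\mathbf{As}+\mathbf n=\mathbf A(\mathbf s+\Lambda^{-1/2}\mathbf g)+\mathbf n',$$

with independent Gaussian vectors $\mathbf g$ and $\mathbf n'$, and takes $\log(1/\eta)$ of order $\Lambda+\sqrt{\Lambda\log N}$. The flip rate tends to zero even for constant $\Lambda$. For $\Lambda\gg\log N$, it is so small that LPN is easy.

We use several ideas from elsewhere. Lou, Bresler and Pananjady [17] construct reductions by approximating a signed kernel with a probability kernel. Polynomials of a Gaussian have long been used to obtain prescribed cumulants [18, 19]. We expand cumulants by repeated integration by parts, following Nourdin and Peccati [20], and bound tensor contractions by operator norms, in the spirit of Mingo and Speicher [21]. The last step is a Lindeberg replacement argument.

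### 2.4 Summary of contributions

For matrices with small columns, Theorems 1 and 2 give the exact threshold for simulating Gaussian linear measurements from a symmetric channel. The admissible flip rate is of order $1/\Lambda$, whereas that of the bitwise method is exponentially small in $\Lambda$. The main tool is Lemma 2, which constructs a random vector with prescribed cumulant tensors under a smallness condition that does not involve the dimension.

Theorem 3 and Corollary 1 give the consequences for security. Theorems 4 and 5 show where security with a linear keystream ends when the subsampling pattern is arbitrary.

## 3 Mathematical model

### 3.1 CS encryption

**Definition 1.** *A keystream-linear cryptosystem consists of a set $\mathcal X$ of admissible plaintexts and a public, efficiently computable linear map $\mathbf s\mapsto\mathbf\Phi(\mathbf s)$. The encryption of $\mathbf x\in\mathcal X$ under $\mathbf s\in\{\pm1\}^N$ is*

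$$\mathbf r=\mathbf\Phi(\mathbf s)\mathbf x+\mathbf n=\mathbf A_{\mathbf x}\mathbf s+\mathbf n\in\mathbb R^M,$$

*where $\mathbf n\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I)$ is fresh noise unknown to the adversary.*

For a matrix $\mathbf A$ with columns $\mathbf a_1,\dots,\mathbf a_N$, put

$$\Lambda(\mathbf A)=\frac{\|\mathbf A\|^2}{\sigma^2},\qquad \gamma(\mathbf A)=\max_t\frac{\|\mathbf a_t\|^2}{\sigma^2}.$$

The system of [2] has

$$\mathbf\Phi(\mathbf s)=\frac1{\sqrt{MN}}\mathbf R_\Omega\mathbf U_1\operatorname{diag}(\mathbf s)\mathbf U_2.\tag{2}$$

Here $\mathbf R_\Omega$ keeps a public set $\Omega$ of $M$ rows, $\mathbf U_i\mathbf U_i^\top=N\mathbf I$, and $\mathbf U_1$ has entries $\pm1$. For this system, $\mathcal X$ consists of the $K$-sparse vectors with $\|\mathbf x\|^2\le\mathcal E$. The plaintext-to-noise ratio is $\mathrm{PNR}=\mathcal E/(M\sigma^2)$. We leave encryption and decryption unchanged.

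**Proposition 1.** *For (2), every $\Omega$ and every $\mathbf x\in\mathcal X$,*

$$\Lambda(\mathbf A_{\mathbf x})\le K\mu^2(\mathbf U_2)\,\mathrm{PNR},\qquad \gamma(\mathbf A_{\mathbf x})\le\frac MN K\mu^2(\mathbf U_2)\,\mathrm{PNR}.$$

*Proof.* Let $\widehat{\mathbf x}=\mathbf U_2\mathbf x$, so that $\mathbf A_{\mathbf x}=(MN)^{-1/2}\mathbf R_\Omega\mathbf U_1\operatorname{diag}(\widehat{\mathbf x})$. Then $\|\mathbf A_{\mathbf x}\|^2\le\max_t\widehat x_t^2/M$ and $\|\mathbf a_t\|^2=\widehat x_t^2/N$. By Cauchy–Schwarz, $\widehat x_t^2\le K\mu^2(\mathbf U_2)\mathcal E$. □

### 3.2 Keystream generation

A generator produces keystreams $\mathbf s^{(1)},\mathbf s^{(2)},\dots$ from a uniform key $\mathbf k\in\mathbb F_2^L$ and public data. Each keystream is used once. We do not assume that the keystream bits are independent or pseudorandom.

Our main example is the *linear generator*

$$s_t^{(j)}=(-1)^{\langle\mathbf u_{j,t},\mathbf k\rangle},\tag{3}$$

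where the $\mathbf u_{j,t}\in\mathbb F_2^L$ are independent, uniform and public. The *ideal generator* publishes the same data but uses independent uniform keystreams.

### 3.3 Adversaries

In asymptotic statements, $M\le N$, and $N$ lies between two fixed positive powers of $L$.

A *CPA* receives the public data and the encryptions of adaptively chosen plaintexts from $\mathcal X$. A *correlation attack* receives the public data and the keystreams after they have passed through a symmetric channel.

**Definition 2.** *CPAs reduce to correlation attacks over a channel if, for every polynomial-time CPA and every $a>0$, there is a polynomial-time correlation attack with the following property. For all large $L$ and all fixed values of the public data and keystreams, the outputs of the two attacks are within TV distance $L^{-a}$.*

**Definition 3.** *A generator is secure in a cryptosystem if every polynomial-time CPA has negligible advantage in distinguishing it from the ideal generator, and negligible probability of finding the key.*

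## 4 Security analysis

### 4.1 The simulation threshold

**Theorem 1.** *For every integer $D\ge2$ and every $\delta\in(0,1)$, there are a constant $C$ and a randomized algorithm with the following property. Let $\mathbf A$ be any real $M\times N$ matrix, and let a symmetric channel satisfy*

$$(1/q-1)\,\Lambda(\mathbf A)\le1-\delta.\tag{4}$$

*The algorithm receives $\mathbf A,\sigma,q$ and the channel output $\mathbf y$ for an unknown $\mathbf s$. In at most $CNM^C$ operations it produces $\widehat{\mathbf r}$ such that, for every $\mathbf s\in\{\pm1\}^N$,*

$$d_{\rm TV}\big(\widehat{\mathbf r},\,\mathcal N(\mathbf{As},\sigma^2\mathbf I)\big)\le C\sqrt M\left[N\left(\frac{\sqrt{\gamma(\mathbf A)}}q\right)^{D+1}+2^{-N}\right].\tag{5}$$

The proof is in Appendices A and B. To see the idea, note that $m_t=y_t/q$ is an unbiased estimate of $s_t$. Imagine a sign with mean $m_t$. Its distribution, averaged over the channel, is exactly the point mass at $s_t$. It may have a negative probability, however, and its variance $1-m_t^2$ has mean $-(1/q-1)$.

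Condition (4) says that the Gaussian noise can absorb these negative variances. We show that a small reserve of noise can also be reshaped to carry the higher cumulants of the imaginary signs, in all $M$ dimensions at once. Matching to arbitrary order matters because the errors add up over polynomially many ciphertexts.

The constant in (4) is optimal for every matrix with small columns and $\Lambda(\mathbf A)\ge1$.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Suppose that $\Lambda(\mathbf A)\ge1$ and*

$$(1/q-1)\,\Lambda(\mathbf A)\ge1+\delta,\qquad 0<\delta\le1.$$

*For any randomized map $\mathbf y\mapsto\widehat{\mathbf r}$, efficient or not, the distance in (5), averaged over uniform $\mathbf s$, is at least $c\delta-C\sqrt{\gamma(\mathbf A)}$.*

The proof is in Appendix C. The threshold is therefore $q=\Lambda/(1+\Lambda)$. For the BSC, the critical flip rate is

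$$\eta^*(\Lambda)=\frac12\left(1-\sqrt{\frac{\Lambda}{1+\Lambda}}\right)=\frac1{4\Lambda}+O(\Lambda^{-2}).\tag{6}$$

The function $(1-2\eta)^{-2}-1$ is convex and vanishes at zero, so $\eta\le(1-\delta)\eta^*(\Lambda)$ implies $(1/q-1)\Lambda\le1-\delta$.

### 4.2 Security against chosen plaintext attacks

**Theorem 3.** *Fix $\epsilon,\delta\in(0,1)$, and let $\Lambda\ge1$, possibly depending on $L$. Suppose that a keystream-linear cryptosystem has $\Lambda(\mathbf A_{\mathbf x})\le\Lambda$ and $\gamma(\mathbf A_{\mathbf x})\le N^{-\epsilon}$ for all $\mathbf x\in\mathcal X$. Then, for every generator, CPAs reduce to correlation attacks over any symmetric channel with $(1/q-1)\Lambda\le1-\delta$.*

*Proof.* Run the CPA, and answer its $j$th query $\mathbf x_j$ by applying Theorem 1 to $\mathbf A_{\mathbf x_j}$ and the channel output $\mathbf y^{(j)}$.

Fix the public data and keystreams. Since $\mathbf y^{(j)}$ has not been used before, it is independent of the preceding transcript and of $\mathbf x_j$. Also $q>1/2$. Given any preceding transcript, the simulated answer is therefore within

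$$C\sqrt N\big[N(2N^{-\epsilon/2})^{D+1}+2^{-N}\big]$$

of the real one. Successive coupling bounds the distance between the transcripts by this quantity times the number of queries. A sufficiently large constant $D$ makes the product at most $L^{-a}$. □

**Corollary 1.** *Fix $\epsilon,\delta\in(0,1)$. Consider (2) with any $\Omega$, and suppose that*

$$\Lambda:=K\mu^2(\mathbf U_2)\,\mathrm{PNR}\ge1,\qquad \Lambda M\le N^{1-\epsilon}.\tag{7}$$

*If $\mathrm{LPN}(\eta)$ holds for $\eta=(1-\delta)\eta^*(\Lambda)$, then the linear generator is secure. In particular, constant-noise LPN suffices when $\Lambda$ is constant, for every $M\le N^{1-\epsilon}/\Lambda$.*

*Proof.* Proposition 1 and Theorem 3 reduce CPAs to correlation attacks over $\mathrm{BSC}(\eta)$. For the linear generator, the input of such an attack consists of LPN samples. For the ideal generator, it is uniform. Choosing $a$ large preserves any non-negligible advantage or probability of key recovery. A recovered key also yields an LPN distinguisher, because $\eta<0.15$ and the key can be tested on $L$ fresh samples. □

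**Remark 1.** Suppose that a CPA also submits two admissible challenge plaintexts and must guess which was encrypted. By Corollary 1, its success probability is at most $\frac12+\frac12\sup d_{\rm TV}(p_1,p_2)$ plus a negligible term, where $p_1,p_2$ are the ciphertext distributions under a truly random keystream. This is the distance studied in [2], where independence of the keystream bits is assumed. Whatever the ideal system leaks, such as plaintext energy, is still leaked.

**Remark 2.** For a sensing matrix whose entries are separate keystream bits divided by $\sqrt M$, one has $\Lambda\le\mathrm{PNR}$ and $\gamma=\mathrm{PNR}\,\|\mathbf x\|_\infty^2/\mathcal E$. Theorem 3 therefore also covers noisy Bernoulli sensing of well-spread plaintexts.

With $M=1$, Theorems 1 and 2 apply to the Hamming weight of $N$ bits observed in Gaussian noise, for $N^\epsilon\le\sigma\le\sqrt N/2$. The critical flip rate for this side channel is $\eta^*(N/(4\sigma^2))$.

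## 5 Key recovery at high signal-to-noise ratio

### 5.1 Security up to a logarithmic column ratio

At a much smaller flip rate, a simpler simulator tolerates larger columns.

**Theorem 4.** *Fix $\epsilon>0$. Suppose that $\sup_{\mathbf x\in\mathcal X}\gamma(\mathbf A_{\mathbf x})=o(\log L)$ and $\eta\le L^{-\epsilon}/N$. Then CPAs reduce to correlation attacks over $\mathrm{BSC}(\eta)$. Consequently, the linear generator is secure if $\mathrm{LPN}(\eta)$ holds.*

The proof is in Appendix D. This result is useful only when the key is longer than one keystream. For example, if $N\le L^{1-2\epsilon}$, one can take $\eta=L^{-1+\epsilon}$. Corollary 1 allows keys much shorter than $N$.

### 5.2 A matching attack

**Theorem 5.** *Consider (2) with the linear generator, $\mathbf U_2=\mathbf W$, and $K$ a power of two. Suppose that either*

1. *the selected rows of $\mathbf U_1$ form a group under entrywise multiplication, and $KM\,\mathrm{PNR}\ge4N\ln L$; or*
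2. *$\Omega$ is arbitrary, and $K\,\mathrm{PNR}\ge4N\ln L$.*

*Then a polynomial-time CPA with $2L$ queries finds the key with probability at least $1-2/L-2^{-L}$.*

*Proof.* Let the first $K$ entries of $\mathbf x$ equal $\sqrt{\mathcal E/K}$ and the others be zero. Then $\mathbf{Wx}$ equals $\sqrt{K\mathcal E}$ on a set $V$ of $N/K$ indices and vanishes elsewhere.

In case 1, the columns of $\mathbf R_\Omega\mathbf U_1$ are characters of the row group, so any two are equal or orthogonal. For $t_0\in V$, it follows that

$$\frac{\langle\mathbf a_{t_0},\mathbf r\rangle}{\|\mathbf a_{t_0}\|^2}=\sum_{t\in S}s_t+\sqrt{\frac N{KM\,\mathrm{PNR}}}\;\zeta$$

for a known nonempty set $S$. In case 2, one rescaled ciphertext coordinate has the same form, with $S=V$, known signs in the sum, and noise variance $N/(K\,\mathrm{PNR})$.

Rounding to the nearest integer congruent to $|S|$ modulo 2 recovers the sum, except with probability $\Pr(|\zeta|\ge\sqrt{4\ln L})\le L^{-2}$. The sum determines $\prod_{t\in S}s_t$, which by (3) gives a uniformly random linear equation in $\mathbf k$. The $2L$ equations have full rank except with probability at most $2^{-L}$. □

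Both $\mathbf W$ and the $m$-sequence Hadamard matrix of [2] have row groups of every power-of-two size up to $N$. For arbitrary $\Omega$, condition (7) is thus optimal up to the factor $N^\epsilon$ and a logarithm.

For these row groups and $N\le L^{1-2\epsilon}$, Theorems 4 and 5 locate the transition more closely. Under $\mathrm{LPN}(L^{-1+\epsilon})$, the linear generator is secure when $KM\,\mathrm{PNR}/N=o(\log L)$. It is broken when this ratio reaches $4\ln L$.

## 6 Numerical values

Table 1 evaluates (6). It also lists $\Pr(\zeta>\sqrt\Lambda)$, the error probability for estimating $s$ from $s+\Lambda^{-1/2}\zeta$. Processing cannot lower an error probability, so the flip rate of the bitwise method of Section 2.3 cannot exceed this value by more than its simulation error.

**Table 1.** Admissible flip rates

| $\Lambda$ | Threshold $\eta^*(\Lambda)$ | Upper bound for the bitwise method |
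|---|---|---|
| 4 | $5.3\times10^{-2}$ | $2.3\times10^{-2}$ |
| 10 | $2.3\times10^{-2}$ | $7.8\times10^{-4}$ |
| 100 | $2.5\times10^{-3}$ | $7.6\times10^{-24}$ |

Our security results are asymptotic, and the degree of the reduction's running time depends on the adversary. They do not certify the small example $N=1024$, $M=48$, $K=4$, $\mathrm{PNR}=25$ dB used in [2], where $KM\,\mathrm{PNR}/N\approx59$.

## 7 Conclusions

When each keystream bit is polynomially weaker than the noise and $\Lambda\ge1$, Gaussian linear measurements can be simulated from a symmetric channel, with a sharp threshold at $q=\Lambda/(1+\Lambda)$. Under LPN and condition (7), noisy partial unitary sensing therefore makes a linear keystream as secure as a truly random one.

For a random $\Omega$, we have not settled the range of PNR between roughly $N/(KM)$ and $N/K$. Also, Theorem 2 limits only simulation from channel outputs. A reduction that uses the algebra of a particular generator might need a weaker assumption.

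## Endnote

¹ As in [17], we count real operations and allow Gaussian sampling. For rational inputs and ciphertexts rounded to polynomially many bits, polynomial precision suffices. The iteration in Lemma 2 is a contraction, and the output in Appendix B contains Gaussian noise of covariance at least $\delta\sigma^2\mathbf I/2$. Exponentially small numerical errors therefore have an exponentially small effect in TV distance. The same holds for the acceptance probabilities in Appendix D.

## Appendices

### A Random vectors with prescribed cumulants

A tensor $T\in(\mathbb R^M)^{\otimes d}$ has $d$ *legs*, or indices. Splitting them into two nonempty sets turns $T$ into a matrix, called a *flattening*. For $d\ge2$, let $\|T\|_{\rm f}$ be the largest operator norm of a flattening. This norm is invariant under permutations of the legs, so symmetrization does not increase it.

**Lemma 1.**

1. *$\|T\|_{\rm HS}\le\sqrt M\,\|T\|_{\rm f}$.*
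2. *Contract $S$ with $T$ along at least one pair of legs, leaving at least one leg of each. The result has $\|\cdot\|_{\rm f}$-norm at most $\|S\|_{\rm f}\|T\|_{\rm f}$.*
3. *For vectors $\mathbf b_t$ and real numbers $w_t$,*
$$\Big\|\sum_tw_t\mathbf b_t^{\otimes d}\Big\|_{\rm f}\le\max_t\|\mathbf b_t\|^{d-2}\,\Big\|\sum_t|w_t|\mathbf b_t\mathbf b_t^\top\Big\|.$$

*Proof.* Part 1 holds because a flattening with one leg on one side has rank at most $M$.

For part 2, split the remaining legs into nonempty sets of inputs and outputs. Since both tensors retain a leg, one of them has an input and the other has an output. Say that $S$ has an input and $T$ has an output. View $S$ as a map from its inputs to its outputs and the contracted legs. View $T$ as a map from the contracted legs and its inputs to its outputs. Both maps are flattenings. The required matrix is their composition, after tensoring each with an identity.

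For part 3, let $\mathbf B_p$ have columns $\sqrt{|w_t|}\,\mathbf b_t^{\otimes p}$. Each flattening has the form $\mathbf B_p\operatorname{diag}(\operatorname{sign}w_t)\mathbf B_{d-p}^\top$ with $1\le p<d$. Schur's inequality states that $\|\mathbf X\circ\mathbf Y\|\le\|\mathbf X\|\max_tY_{tt}$ for the entrywise product of positive semidefinite matrices. Applied to the Gram matrix of $\mathbf B_p$, it gives $\|\mathbf B_p\|\le\|\mathbf B_1\|\max_t\|\mathbf b_t\|^{p-1}$, which proves the claim. □

Fix $D\ge2$ and $\theta\in(0,1]$. Let $\mathcal V$ be the space of tuples $T=(T_2,\dots,T_D)$, where $T_d$ is a symmetric tensor with $d$ legs. Give it the norm

$$|T|=\sum_{d=2}^D\theta^{2-d}\|T_d\|_{\rm f}.$$

**Lemma 2.** *There are $c_0,C>0$, depending only on $D$, and random vectors $Y_Q\in\mathbb R^M$ for $Q\in\mathcal V$ with $|Q|<c_0$, with the following properties.*

1. *$Y_0\sim\mathcal N(\mathbf 0,\mathbf I)$.*
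2. *For $\Delta\in\mathcal V$ and smooth $f$ with bounded derivatives,*
$$\left|\frac{d}{d\lambda}\mathbb Ef(Y_{Q+\lambda\Delta})\Big|_{\lambda=0}-\sum_{d=2}^D\langle\Delta_d,\mathbb E\nabla^df(Y_Q)\rangle\right|\le C\sqrt M\,\theta^{D-1}|\Delta|\sup\|\nabla^{D+1}f\|_{\rm HS}.\tag{8}$$
3. *For $J\ge1$, one can sample in $CJM^C$ operations a vector that can be coupled to $Y_Q$ with expected Euclidean error at most $C\sqrt M\,2^{-J}$.*

*Proof.* Throughout this proof, constants depend only on $D$.

*Step 1: polynomial maps.* Let $\mathbf g\sim\mathcal N(\mathbf 0,\mathbf I)$. Define the symmetric Hermite tensors by

$$e^{\langle\xi,\mathbf g\rangle-\|\xi\|^2/2}=\sum_{j\ge0}\frac{\langle\mathrm{He}_j(\mathbf g),\xi^{\otimes j}\rangle}{j!}.$$

A polynomial $P(\mathbf g)$ with values in $(\mathbb R^M)^{\otimes p}$ has a unique expansion $P=\sum_jP_j[\mathrm{He}_j]$. Here $P_j$ has $p$ free legs and $j$ symmetric legs that are contracted with $\mathrm{He}_j$. We consider only $p\ge1$, and require $P_0=0$ when $p=1$. Put

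$$|P|=\sum_j\theta^{2-p-j}\|P_j\|_{\rm f}.$$

All polynomials $P$ below have degree at most $D^2$. Since $\mathbb E\|P_j[\mathrm{He}_j]\|_{\rm HS}^2=j!\|P_j\|_{\rm HS}^2$, Lemma 1(1) gives

$$\mathbb E\|P\|_{\rm HS}\le C\sqrt M\,\theta^{\max(p-2,0)}|P|.\tag{9}$$

For $T\in\mathcal V$, define

$$F_T=\sum_{d=2}^DT_d[\mathrm{He}_{d-1}],\qquad Z_T=\mathbf g+F_T(\mathbf g).$$

Then $\mathbb EF_T=0$ and $|F_T|=|T|$.

*Step 2: integration by parts.* Let $\Gamma_0P=\sum_{j\ge1}P_j[\mathrm{He}_{j-1}]$, so that one contracted leg becomes free. Obtain $\Gamma_TP$ from $\Gamma_0P$ by applying to the new leg the Jacobian

$$\nabla Z_T=\mathbf I+\sum_d(d-1)T_d[\mathrm{He}_{d-2}].$$

For a smooth scalar function $\varphi$ whose derivatives have polynomial growth, and $j\ge1$, Gaussian integration by parts reads

$$\mathbb E\big[P_j[\mathrm{He}_j]\,\varphi\big]=\mathbb E\,P_j[\nabla\varphi\otimes\mathrm{He}_{j-1}].$$

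Together with the chain rule, it gives

$$\mathbb E\langle P,\nabla^pf(Z_T)\rangle=\langle\mathbb EP,\mathbb E\nabla^pf(Z_T)\rangle+\mathbb E\langle\Gamma_TP,\nabla^{p+1}f(Z_T)\rangle.\tag{10}$$

We claim that

$$|\Gamma_0P|\le|P|,\qquad|(\Gamma_T-\Gamma_0)P|\le C|T||P|.\tag{11}$$

The first bound holds because $\Gamma_0$ preserves the total number of legs of each coefficient that it retains. For the second, the Hermite product formula [22] gives

$$(\Gamma_T-\Gamma_0)P=\sum_{j\ge1}\sum_{d}\sum_{\ell\ge0}(d-1)\,\ell!\binom{j-1}{\ell}\binom{d-2}{\ell}\,(P_j\otimes_{\ell+1}T_d)[\mathrm{He}_{j+d-3-2\ell}],$$

where $\otimes_{\ell+1}$ contracts $\ell+1$ pairs of legs. The tensor $P_j$ retains its $p\ge1$ free legs, and $T_d$ retains one free leg. Lemma 1(2) therefore applies. The contraction has $p+j+d-2\ell-2$ legs, so its weight in the norm is

$$\theta^{4-p-j-d+2\ell}\le\theta^{2-p-j}\,\theta^{2-d}.$$

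This proves (11).

For $S\in\mathcal V$, start with $P=F_S$ and apply (10) $D$ times. We obtain

$$\frac d{d\lambda}\mathbb Ef(Z_{T+\lambda S})\Big|_{\lambda=0}=\sum_{d=2}^D\langle\mathbb E\Gamma_T^{d-1}F_S,\mathbb E\nabla^df(Z_T)\rangle+\mathbb E\langle\Gamma_T^DF_S,\nabla^{D+1}f(Z_T)\rangle.\tag{12}$$

If $|T|\le1$, then (9) and (11) bound the last term in absolute value by

$$C\sqrt M\,\theta^{D-1}|S|\sup\|\nabla^{D+1}f\|_{\rm HS}.\tag{13}$$

*Step 3: the cumulant map.* Define $\mathcal K(T)\in\mathcal V$ by the identity of formal power series

$$\log\mathbb Ee^{\langle\xi,Z_T\rangle}=\frac{\|\xi\|^2}2+\sum_{d=2}^D\langle\mathcal K_d(T),\xi^{\otimes d}\rangle+\text{terms of degree greater than }D.$$

The map $\mathcal K$ is polynomial, and $\mathcal K(0)=0$.

Apply (12) to $f(z)=\sum_{j\le D}\langle\xi,z\rangle^j/j!$. The last term vanishes. Dividing by the formal moment generating function and comparing terms of degree at most $D$ in $\xi$ gives

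$$(\mathcal K'(T)S)_d=\operatorname{Sym}\mathbb E\Gamma_T^{d-1}F_S.\tag{14}$$

Now $\mathbb E\Gamma_0^{d-1}F_S=S_d$. Hence (11) gives a constant $C_1\ge1$ such that

$$|\mathcal K'(T)S-S|\le C_1|T||S|\qquad\text{whenever }|T|\le1.$$

*Step 4: inversion.* Put $c_0=1/(4C_1)$. For $|Q|<c_0$, the map

$$T\longmapsto Q+T-\mathcal K(T)$$

sends the ball $|T|\le2c_0$ into itself and is $\frac12$-Lipschitz there. Its fixed point $T(Q)$ satisfies $\mathcal K(T(Q))=Q$ and $|T(Q)|\le2|Q|$. By the inverse function theorem, $T(Q)$ is smooth and $|T'(Q)\Delta|\le2|\Delta|$.

Set $Y_Q=Z_{T(Q)}$. Property 1 is immediate. Property 2 follows from (12)–(14) with $S=T'(Q)\Delta$, since the tensors $\nabla^df$ are symmetric.

Evaluating $\mathcal K$ requires only Gaussian expectations of polynomials of degree at most $D^2$ in $M$ variables, and takes $CM^C$ operations. Starting from zero, $J$ iterations approximate $T(Q)$ within $2^{-J}$ in the norm $|\cdot|$. Using the same $\mathbf g$ for both vectors and applying (9) proves property 3. □

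### B Proof of Theorem 1

Rescale so that $\sigma=1$, and write $\Lambda=\Lambda(\mathbf A)$ and $\gamma=\gamma(\mathbf A)$. Constants may now depend on $D$ and $\delta$. Put

$$v=\frac1q-1,\qquad\beta=\frac{\sqrt\gamma}q,\qquad\tau=\sqrt{\delta/2},\qquad\mathbf b_t=\frac{\mathbf a_t}\tau,\qquad m_t=\frac{y_t}q.$$

We may assume that $\mathbf A\ne\mathbf 0$. We may also assume that $\beta$ is below a sufficiently small constant, since otherwise (5) is trivial for large $C$.

Fix $\mathbf s$. The $m_t$ are independent, and

$$\mathbb Em_t=s_t,\qquad\mathbb Em_t^2=1+v,\qquad|m_t|\le1/q,\qquad\mathbb E|1-m_t^2|\le3v.\tag{15}$$

The first two statements follow from (1). For the last, $m_t^2\ge y_t^2$ implies $\mathbb E(1-m_t^2)_+\le1-q\le v$, while $\mathbb E(m_t^2-1)=v$.

*Step 1: the required cumulants.* Define $\kappa_d(m)$ by

$$\frac{vz^2}2+\log(\cosh z+m\sinh z)=mz+\sum_{d\ge2}\kappa_d(m)z^d.\tag{16}$$

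The derivative $w(z)$ of the logarithm satisfies $w'=1-w^2$ and $w(0)=m$. Thus $\kappa_2(m)=(1+v-m^2)/2$. For $d\ge3$, $\kappa_d(m)$ is $1-m^2$ times a fixed polynomial of degree $d-2$. For $|m|\le1/q$, it follows that

$$|\kappa_d(m)|\le Cq^{-d}\quad(2\le d\le D),\qquad|\kappa_d(m)|\le Cq^{2-d}|1-m^2|\quad(3\le d\le D).\tag{17}$$

Define elements of $\mathcal V$ by

$$\Delta^{(t)}=\big(\kappa_d(m_t)\mathbf b_t^{\otimes d}\big)_{d=2}^D,\qquad Q^{(t)}=\sum_{j\le t}\Delta^{(j)}.$$

We use Lemma 2 with $\theta=R\beta$, where the constant $R\ge1$ is chosen below. Since $\beta$ is small, $\theta\le1$, and (17) gives

$$|\Delta^{(t)}|\le C\beta^2<c_0/2.\tag{18}$$

*Step 2: the cumulants are admissible.* We use the matrix Bernstein inequality [23]. For independent centered symmetric $M\times M$ matrices with $\|\mathbf X_j\|\le B$ and $\|\sum_j\mathbb E\mathbf X_j^2\|\le V$, it states that

$$\Pr\Big(\Big\|\sum_j\mathbf X_j\Big\|\ge z\Big)\le2M\exp\left(-\frac{z^2}{2V+2Bz/3}\right).$$

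Consider the two sums

$$\sum_{j\le t}\kappa_2(m_j)\mathbf b_j\mathbf b_j^\top\qquad\text{and}\qquad\sum_{j\le t}|1-m_j^2|\,\mathbf b_j\mathbf b_j^\top.$$

By (15), the first has mean zero, and the mean of the second has norm at most $3v\Lambda/\tau^2\le C$. In both cases, the centered summands have norm at most $C\beta^2$. Since $\mathbb E(1-m_j^2)^2\le3v/q^2$, the variance parameter is at most $Cv\Lambda\gamma/q^2\le C\beta^2$.

Both sums are therefore within $c_0/4$ of their means, except with probability at most $4Me^{-c/\beta^2}$. When they are, Lemma 1(3) and (17) give

$$|Q^{(t)}|\le\frac{c_0}4+C\sum_{d=3}^D(\beta/\theta)^{d-2}\le\frac{c_0}2,$$

provided that $R$ is large enough. Using $\min(1,x)\le\sqrt x$, we conclude that for each $t$,

$$\Pr\big(|Q^{(t)}|>c_0/2\big)\le2\sqrt M\,e^{-c/(2\beta^2)}\le C\sqrt M\,\beta^{D+1}.\tag{19}$$

For definiteness, put $Y_Q=\mathbf g$ when $|Q|\ge c_0$.

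*Step 3: the simulator and the hybrids.* By (4),

$$\mathbf\Sigma_t=(1-\tau^2)\mathbf I-v\sum_{j\le t}\mathbf a_j\mathbf a_j^\top\succeq\tau^2\mathbf I.$$

Take $\mathbf w_t\sim\mathcal N(\mathbf 0,\mathbf\Sigma_t)$, with $\mathbf w_t$, $\mathbf g$ and $\mathbf y$ independent, and define

$$\mathbf r_t=\sum_{j\le t}m_j\mathbf a_j+\sum_{j>t}s_j\mathbf a_j+\tau Y_{Q^{(t)}}+\mathbf w_t.$$

Then $\mathbf r_0\sim\mathcal N(\mathbf{As},\mathbf I)$, whereas $\mathbf r_N$ can be formed without knowing $\mathbf s$.

The algorithm outputs $\mathbf r_N$, with $Y_{Q^{(N)}}$ replaced by its approximation from Lemma 2(3) for $J=N$. Shifting $\mathbf w_N$ by $\tau\mathbf z$ changes its law by at most $\|\mathbf z\|$ in TV distance. The approximation therefore costs at most $C\sqrt M\,2^{-N}$, plus the probability in (19). It remains to prove that

$$d_{\rm TV}(\mathbf r_t,\mathbf r_{t-1})\le C\sqrt M\,\beta^{D+1}.\tag{20}$$

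*Step 4: one replacement.* Fix a measurable $h:\mathbb R^M\to[0,1]$, and condition on $m_1,\dots,m_{t-1}$. By (19), it suffices to treat the case where $Q=Q^{(t-1)}$ satisfies $|Q|\le c_0/2$. Write $\mathbf b=\mathbf b_t$, $m=m_t$ and $\Delta=\Delta^{(t)}$, and set

$$f(\mathbf z)=\mathbb E\,h\Big(\sum_{j<t}m_j\mathbf a_j+\sum_{j>t}s_j\mathbf a_j+\mathbf w_t+\tau\mathbf z\Big).$$

Since $\mathbf\Sigma_{t-1}=\mathbf\Sigma_t+v\mathbf a_t\mathbf a_t^\top$,

$$\mathbb Eh(\mathbf r_t)=\mathbb Ef(Y_{Q+\Delta}+m\mathbf b),\qquad\mathbb Eh(\mathbf r_{t-1})=\mathbb Ef\big(Y_Q+(s_t+\sqrt v\,\zeta)\mathbf b\big).\tag{21}$$

Because $\mathbf\Sigma_t\succeq\tau^2\mathbf I$, we can write $f(\mathbf z)=\mathbb Ef_0(\mathbf z+\mathbf g')$, with $\mathbf g'$ standard Gaussian and $0\le f_0\le1$. Hence $\nabla^pf(\mathbf z)=\mathbb E[f_0(\mathbf z+\mathbf g')\mathrm{He}_p(\mathbf g')]$, and Cauchy–Schwarz gives $\|\nabla^pf\|_{\rm HS}\le\sqrt{p!}$. For $\partial=\langle\mathbf b,\nabla\rangle$ and $p,j\le2D$, this yields

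$$\|\nabla^p\partial^jf\|_{\rm HS}\le\sqrt{(p+j)!}\,\|\mathbf b\|^j\le C(q\beta)^j.\tag{22}$$

Let $[\,\cdot\,]_D$ denote truncation of a power series after degree $D$. For fixed $m$ and $0\le\lambda\le1$, put

$$\kappa(z)=\sum_{d=2}^D\kappa_d(m)z^d,\qquad\pi_\lambda(z)=\big[e^{mz+(1-\lambda)\kappa(z)}\big]_D,\qquad\psi(\lambda)=\mathbb E\big[(\pi_\lambda(\partial)f)(Y_{Q+\lambda\Delta})\big].$$

By (18), the path $Q+\lambda\Delta$ stays in the domain of Lemma 2. By (17), the coefficient of $z^j$ in $\pi_\lambda$ is $O(q^{-j})$. Thus (22) gives $\|\nabla^{D+1}\pi_\lambda(\partial)f\|_{\rm HS}\le C$. Also $\frac{d}{d\lambda}\pi_\lambda=-[\kappa\pi_\lambda]_D$. Applying (8) and (18), we obtain

$$\psi'(\lambda)=\mathbb E\Big[\big((\kappa\pi_\lambda-[\kappa\pi_\lambda]_D)(\partial)f\big)(Y_{Q+\lambda\Delta})\Big]+O(\sqrt M\,\beta^{D+1}).$$

The polynomial in this expectation contains only degrees $D+1\le j\le2D$, with coefficients $O(q^{-j})$. By (22), the expectation is $O(\beta^{D+1})$. Therefore

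$$|\psi(1)-\psi(0)|\le C\sqrt M\,\beta^{D+1}.\tag{23}$$

At $\lambda=1$, Taylor's theorem and (22) give, for fixed $m$,

$$\psi(1)=\mathbb Ef(Y_{Q+\Delta}+m\mathbf b)+O(\beta^{D+1}).$$

At $\lambda=0$, equation (16) gives

$$\pi_0(z)=\big[e^{vz^2/2}(\cosh z+m\sinh z)\big]_D.$$

This is affine in $m$, and $Y_Q$ does not depend on $m$. Since $\mathbb Em=s_t\in\{\pm1\}$, averaging over $m$ replaces $\pi_0$ by

$$\big[e^{vz^2/2+s_tz}\big]_D=\sum_{j\le D}\mathbb E(s_t+\sqrt v\,\zeta)^j\,\frac{z^j}{j!}.$$

We have $\mathbb E|s_t+\sqrt v\,\zeta|^{D+1}\le Cq^{-D-1}$. Taylor's theorem therefore shows that the average of $\psi(0)$ equals the second expression in (21), up to $O(\beta^{D+1})$. Together with (23), this proves (20). Summing over $t$ proves (5). □

### C Proof of Theorem 2

We use the following form of the Berry–Esseen theorem [24]. Suppose that independent variables each lie within $B$ of their means and have total variance $V$. Then the distribution function of their sum is within $CB/\sqrt V$ of the Gaussian one with the same mean and variance.

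Take $\sigma=1$, write $\Lambda=\Lambda(\mathbf A)$ and $\gamma=\gamma(\mathbf A)$, and let $\mathbf s$ be uniform. Choose a unit vector $\xi$ such that $\alpha=\mathbf A^\top\xi$ has $\|\alpha\|^2=\Lambda$. Then $\alpha_t^2\le\gamma$. Put $X=\langle\alpha,\mathbf s\rangle$ and $\omega^2=\Lambda/(1+\Lambda)\in[\frac12,1)$. Consider the event

$$\mathcal B=\{(\mathbf s,\mathbf r):|X-\omega^2\langle\xi,\mathbf r\rangle|\le\omega\}.$$

For a real measurement, $X-\omega^2\langle\xi,\mathbf r\rangle=(X-\Lambda\zeta)/(1+\Lambda)$, which has variance $\omega^2$. Applying Berry–Esseen to $X$ gives

$$\Pr\nolimits_{\rm real}(\mathcal B)\ge\Pr(|\zeta|\le1)-C\sqrt\gamma.\tag{24}$$

For a simulated measurement, condition on $\mathbf y$. Then $\widehat{\mathbf r}$ is independent of $\mathbf s$, the bits $s_t$ are independent, and $X$ has variance $V=\sum_t\alpha_t^2(1-y_t^2)$. The hypothesis gives

$$\overline V:=\mathbb EV=\Lambda(1-q)\ge\frac{\Lambda(1+\delta)}{1+\Lambda+\delta}\ge\omega^2(1+\delta/3).$$

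Moreover, $\operatorname{Var}V\le\gamma\overline V$, so $\mathbb E|V/\overline V-1|\le\sqrt{2\gamma}$. In particular, $V\ge\overline V/2$ except with probability $C\sqrt\gamma$.

When $V\ge\overline V/2$, Berry–Esseen bounds the conditional probability that $X$ lies in any given interval of length $2\omega$ by

$$\Pr\big(|\zeta|\le\omega/\sqrt V\big)+C\sqrt\gamma\le\Pr\big(|\zeta|\le\omega/\overline V^{1/2}\big)+C|V/\overline V-1|+C\sqrt\gamma.$$

Averaging gives

$$\Pr\nolimits_{\rm sim}(\mathcal B)\le\Pr\big(|\zeta|\le(1+\delta/3)^{-1/2}\big)+C\sqrt\gamma.$$

Comparison with (24) shows that the two joint laws of $(\mathbf s,\mathbf r)$ are at TV distance at least $c\delta-C\sqrt\gamma$. They have the same $\mathbf s$-marginal, so this distance is the average of the conditional distances. □

### D Proof of Theorem 4

We truncate a signed kernel and sample from it by rejection, following the framework of [17]. Take $\sigma=1$, fix $D\ge1$, and let $\mathbf A=\mathbf A_{\mathbf x}$.

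For $\mathbf z\in\{\pm1\}^N$, let $\phi_{\mathbf z}$ be the density of $\mathcal N(\mathbf{Az},\mathbf I)$. Define $d_t\phi_{\mathbf z}=\phi_{\mathbf z^t}-\phi_{\mathbf z}$, where $\mathbf z^t$ is $\mathbf z$ with bit $t$ flipped, and put $d_S=\prod_{t\in S}d_t$.

Let $\mathbf z$ be the flipped keystream, and let $\lambda=\eta/(1-2\eta)$. Averaging over flip $t$ acts as $1+\eta d_t$. Since $d_t^2=-2d_t$, its inverse is $1-\lambda d_t$. Hence

$$\mathbb E\sum_{S}(-\lambda)^{|S|}d_S\phi_{\mathbf z}=\phi_{\mathbf s}.$$

Let $k_{\mathbf z}$ be the same sum restricted to $|S|\le D$. Its integral is one. The omitted terms have total $L^1$ norm at most $\sum_{j>D}(2\lambda N)^j=O(L^{-\epsilon(D+1)})$.

The function $X=k_{\mathbf z}/\phi_{\mathbf z}-1$ is a linear combination of ratios $\phi_{\mathbf z'}/\phi_{\mathbf z}$, and the absolute values of its coefficients sum to $O(L^{-\epsilon})$. Each ratio has $\|\mathbf A(\mathbf z'-\mathbf z)\|\le2D\sqrt{\gamma(\mathbf A)}$. For $p=D+1$, its $L^p(\phi_{\mathbf z})$ norm is therefore

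$$\exp\big((p-1)\|\mathbf A(\mathbf z'-\mathbf z)\|^2/2\big)=L^{o(1)}.$$

By Minkowski's inequality,

$$\int_{|X|>1}|X|\,\phi_{\mathbf z}\le\int|X|^{D+1}\phi_{\mathbf z}\le L^{-\epsilon(D+1)+o(1)}.$$

Let $\widetilde X$ be $X$ clipped to $[-1,1]$. Sample from $\phi_{\mathbf z}$ and accept with probability $(1+\widetilde X)/2$, making at most $L$ attempts. Each attempt takes polynomial time and succeeds with probability $\frac12+o(1)$. The resulting law is within $L^{-\epsilon(D+1)+o(1)}$ of $k_{\mathbf z}$ in $L^1$. Its average over $\mathbf z$ is thus within the same order of $\phi_{\mathbf s}$, uniformly in $\mathbf s$ and $\mathbf x$.

Since $D$ is arbitrary, the arguments for Theorem 3 and Corollary 1 complete the proof. □
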